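# Minimax Rates for Component-wise Penalized Mixture Regression with Any Number of Components

Claude

*Autonomous unpublished manuscript*

**Summary:** Zhang (2017) regularizes a mixture of exponential power regressions by placing a lasso factor inside each component of the likelihood. We ask whether this penalty alone controls overfitting when the number of components, the proportions, the scales and the coefficients are all unrestricted. For bounded covariates and shape parameters in a fixed interval $[1,\alpha_u]$, we prove an oracle inequality showing that it does. We then consider mixtures of at most $K$ components, $2\le K\le\infty$, with scales in $[1/n,n]$ and $\sum_k\pi_k|\boldsymbol\beta_k|_1/\sigma_k\le R$. For $p\ge n$ and $1\le R\le n^{1/3}$, a suitably tuned global maximizer has squared Hellinger risk of order at most
$$\min\left\{\left(\frac{KR^2\log p}{n}\right)^{1/3},\ \left(\frac{R^3\log n\,\log p}{n}\right)^{1/4}\right\},$$
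provided this is at most one. When the covariates are independent random signs, this is the minimax rate, including its logarithmic factors. For such covariates with $p\ge n^2$ and $\log p=o(n)$, the customary penalty level $A\sqrt{\log p/n}$ gives an inconsistent fit to pure noise, for every constant $A$ and every fixed $K\ge2$.

**Key words:** Component-wise regularization, exponential power mixtures, minimax rate, oracle inequality, rare groups.

## 1. Introduction

Mixtures of regressions are fitted to large data sets in the hope of finding groups that respond differently to the covariates. The analyst seldom knows how many groups there are or how small they may be. When the dimension $p$ exceeds the sample size $n$, a spare component can pass exactly through a chosen set of observations and present them as a group. A penalty must suppress such components while leaving room for real groups that are rare.

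Khalili and Chen (2007) proposed weighting the penalty of each component by its proportion. Städler et al. (2010) introduced scale-invariant penalties, weighted and unweighted, and proved high-dimensional oracle inequalities for the unweighted one. The closest results to ours are the $\ell_1$-oracle inequalities of Meynet (2013) and Devijver (2015), which need no eigenvalue condition on the design and give the rate $\sqrt{\log p/n}$ up to logarithms. These three high-dimensional analyses assume Gaussian components. They fix their number, confine the means and scales to compact sets, and bound the proportions away from zero. For overspecified mixtures, Khalili et al. (2026) keep the proportions away from zero by a further penalty. Jiang and Guntuboyina (2021) allow any number of components, but their error bound grows exponentially in $p$.

Zhang (2017) introduced a different scheme, in which the $k$-th component density is multiplied by $\exp(-\lambda|\boldsymbol\beta_k|_1/\sigma_k)$ before the components are added. Its purpose was to give explicit updates of the proportions in the EM algorithm. The main theorem of that paper concerns a preliminary screening step, and three questions about the penalty remain. First, does it need any restriction on the number or size of the components? Secondly, what accuracy is possible without such restrictions? Finally, how large must $\lambda$ be?

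Here we answer these questions for estimation of the conditional density. With bounded covariates, the penalty makes each component behave as if it had about $\lambda^{-2}$ nonzero coefficients. It also makes the mixture behave as if it had at most about $\lambda^{-1}\log n$ components, however many are fitted, provided the $|y_i|$ lie in a range polynomial in $n$. The resulting rates are a cube root of $\log p/n$ for fixed $K\ge2$ and a fourth root of $\log n\log p/n$ for unrestricted $K$. We show that both are minimax for a design of random signs. For a single regression over an $\ell_1$-ball, the corresponding rate is a square root (Raskutti et al., 2011).

A heuristic calculation explains the exponents. Suppose that $M$ rare groups share a total proportion $w$. Under the budget $\sum_k\pi_k|\boldsymbol\beta_k|_1/\sigma_k\le R$, each may have $|\boldsymbol\beta_k|_1/\sigma_k=R/w$. Each has only $nw/M$ observations, so it cannot be learned if $(R/w)^2\log p\ge nw/M$. This gives $w^3\approx MR^2\log p/n$. The budget also limits how many groups can be kept apart on the response axis, to about $(R/w)\log n$, and this gives the fourth root.

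Our proof builds on the use of randomized covers for penalized likelihoods by Barron et al. (2008) and on Maurey's sampling argument (Pisier, 1981). Approximation of a mixture by a few of its components was studied by Li and Barron (2000), whose risk bounds use bounded density ratios. The new ingredient is a cover that needs no such bound, because the penalty pays for the extra mass that it introduces.

Section 2 describes the estimators, Section 3 states the theory, and Section 4 discusses its scope. All proofs are in the Supplementary Materials of Section 5.

## 2. Methodology

Let $(y_i,\mathbf x_i)$, $1\le i\le n$, be independent, and let $y_i$ have conditional density $f_0(\cdot|\mathbf x_i)$, which need not be a mixture. Fix $\alpha_u\ge2$. For $\theta=(\boldsymbol\beta,\sigma,\alpha)\in\mathbb R^p\times(0,\infty)\times[1,\alpha_u]$, put
$$\phi_\theta(y|\mathbf x)=\frac{c_\alpha}{\sigma}\exp\left(-\left|\frac{y-\mathbf x^T\boldsymbol\beta}{\sigma}\right|^\alpha\right),\qquad c_\alpha=\frac1{2\Gamma(1+1/\alpha)}\in[\tfrac12,1],\qquad b=\frac{|\boldsymbol\beta|_1}{\sigma}.$$
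A parameter $\Theta$ consists of finitely many components $\theta_k$ with proportions $\pi_k$. We write
$$f_\Theta=\sum_k\pi_k\phi_{\theta_k},\qquad g_\Theta=\sum_k\pi_ke^{-\lambda b_k}\phi_{\theta_k},\qquad\|\Theta\|=\sum_k\pi_kb_k .$$
Let $\Xi_K$ contain all parameters with at most $K$ components, and let $\Xi_\infty=\bigcup_K\Xi_K$.

### 2.1 *Two penalized likelihoods*

The component-wise and composite criteria are
$$\ell_n^{\rm cw}(\Theta)=\frac1n\sum_{i=1}^n\log g_\Theta(y_i|\mathbf x_i),\qquad\ell_n^{\rm co}(\Theta)=\frac1n\sum_{i=1}^n\log f_\Theta(y_i|\mathbf x_i)-\lambda\|\Theta\|.$$
The first is the criterion of Zhang (2017) with the default $\kappa_0=0$. We have omitted its two prior factors $\sigma_k^{-2/n}$ and $\prod_k\pi_k^{1/K}$, which are treated at the end of Appendix C. The second is the weighted criterion of Städler et al. (2010).

We write $\ell_n$ for either criterion. A *penalized estimator* is a measurable $\hat\Theta\in\Xi_K$ with $\ell_n(\hat\Theta)\ge\sup_{\Xi_K}\ell_n-1/n$. The fitted density is $f_{\hat\Theta}$.

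### 2.2 *Existence*

Suppose that $|\mathbf x_i|_\infty\le1$, $0<\lambda\le1$ and no $y_i$ is zero. Since $|z|^\alpha\ge|z|-1$,
$$e^{-\lambda b}\phi_\theta(y_i|\mathbf x_i)\le e\,\sigma^{-1}\exp\{-\lambda\max(|y_i|,|\boldsymbol\beta|_1)/\sigma\}.$$
The vector of these $n$ values therefore tends to zero as $\theta$ leaves compact sets. Together with the origin, such vectors form a compact subset of $\mathbb R^n$, and putting weight on the origin is never optimal. As in Lindsay (1983), it follows that $\ell_n^{\rm cw}$ attains its maximum on each $\Xi_K$. By Carathéodory's theorem, $n+1$ components suffice when $K=\infty$. The criterion $\ell_n^{\rm co}$ is bounded above because $\phi_\theta(y_i|\mathbf x_i)\le(1+b)/|y_i|$.

## 3. Theory

Let $\mu$ be the average of the laws of the $\mathbf x_i$. For nonnegative functions $f$ and $g$, define
$$H^2(f,g)=\iint\left(\sqrt{f(y|\mathbf x)}-\sqrt{g(y|\mathbf x)}\right)^2dy\,d\mu(\mathbf x).$$
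The design may be deterministic. We write $H_n$ for the distance obtained by conditioning on the design, so that $\mu$ is its empirical distribution. Put $\ell_0=n^{-1}\sum_i\log f_0(y_i|\mathbf x_i)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha_u$. We use two conditions.

(C1): $p\ge2$, and $|\mathbf x_i|_\infty\le1$ for all $i$.

(C2): $0<\lambda\le1$, and $B$ is a number with $\max(3,1/\lambda)\le B\le e^p$.

The estimator does not use $B$. It enters the analysis through the event $\Omega_B=\{1/B\le|y_i|\le B\text{ for all }i\}$ and the effective number of components
$$K_\lambda=\min(K,\ \lambda^{-1}\log B).$$

**THEOREM 1:** *Assume (C1) and (C2), let $1\le K\le\infty$, and let $\ell_n$ be either criterion.*

*(a) For $t>0$, with probability at least $1-e^{-t}-P(\Omega_B^c)$, every $\Theta\in\Xi_K$ satisfies*
$$H^2(f_\Theta,f_0)\le4\{\ell_0-\ell_n(\Theta)\}+2\lambda+C\frac{K_\lambda\log p}{n\lambda^2}+\frac{8t}n.$$

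*(b) Every penalized estimator satisfies*
$$EH^2(f_{\hat\Theta},f_0)\le4\inf_{\Theta\in\Xi_K}E\{\ell_0-\ell_n(\Theta)\}+2\lambda+C\frac{K_\lambda\log p}{n\lambda^2}+2P(\Omega_B^c).$$
*If $f_0=f_{\Theta_0}$ with $\Theta_0\in\Xi_K$, the infimum is at most $\lambda\|\Theta_0\|$.*

Part (a) is uniform in $\Theta$. It therefore also covers any output of an EM algorithm whose criterion value is at least that of the true parameter.

To assess this bound, let $\mathcal F(K,R)$ consist of the densities $f_\Theta$ with $\Theta\in\Xi_K$, $\|\Theta\|\le R$ and all $\sigma_k\in[1/n,n]$. These restrictions apply to the true density only. Define
$$r_n=\min\left\{\left(\frac{KR^2\log p}{n}\right)^{1/3},\ \left(\frac{R^3\log n\,\log p}{n}\right)^{1/4}\right\}.$$

**THEOREM 2:** *Let $2\le K\le\infty$, $p\ge n$, $1\le R\le n^{1/3}$ and $r_n\le1$, and let $n$ exceed an absolute constant.*

*(a) Under (C1), every penalized estimator over $\Xi_K$ with $\lambda=r_n/R$ satisfies*
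$$\sup_{f_0\in\mathcal F(K,R)}EH^2(f_{\hat\Theta},f_0)\le Cr_n.$$

*(b) If the $\mathbf x_i$ are uniform on $\{-1,1\}^p$, then every estimator $\hat f$ satisfies*
$$\sup_{f_0\in\mathcal F(K,R)}EH^2(\hat f,f_0)\ge cr_n.$$
*This remains true if all components of $f_0$ are known to be Gaussian.*

For fixed $K$ and $R$, Theorem 1 gives consistency over $\mathcal F(K,R)$, with $p\ge n$, whenever $\lambda\to0$ and $\lambda\sqrt{n/\log p}\to\infty$. The next theorem shows that a large constant is not enough in the second condition.

**THEOREM 3:** *Let the $\mathbf x_i$ be uniform on $\{-1,1\}^p$, and let the $y_i$ be independent of them with density $f_0(y)=\pi^{-1/2}e^{-y^2}$. Suppose that $p\ge n^2$ and $\log p=o(n)$. Fix $A>0$ and a finite $K\ge2$, and put $\lambda=A\sqrt{\log p/n}$. There is $c_*>0$, depending on $A$, $K$ and $\alpha_u$, such that with probability tending to one every maximizer $\hat\Theta$ of $\ell_n^{\rm cw}$ over $\Xi_K$ has $H_n^2(f_{\hat\Theta},f_0)\ge c_*$.*

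## 4. Discussion and Conclusion

We have shown that the component-wise penalty, and also the older weighted penalty, can control a high-dimensional mixture without a separate choice of the number of components. The price is a larger $\lambda$ than the lasso suggests. A rare component pays the penalty only on its own observations, and at the customary level it can afford to interpolate a tail of the sample.

The rates in Theorem 2 do not conflict with the faster rates cited in Section 1. Those hold on bounded parameter sets, which exclude rare groups with large coefficients. Theorem 2 measures the exact cost of admitting such groups.

The results have several limits. They concern the conditional density, and do not address variable selection or group labels. We give no polynomial-time algorithm for the maximization. The optimal $\lambda$ depends on $R$, although the value for $R=1$ gives the optimal order for every fixed $R$. Theorem 3 holds $K$ and $\lambda$ at prescribed values, so it makes no claim about the BIC selection used by Zhang (2017).

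## 5. Supplementary Materials

### Appendix A: *A randomized cover*

**LEMMA 1:** *(a) If finitely many nonnegative random variables satisfy $E\log U_k\ge\log u_k$, then $E\log\sum_kU_k\ge\log\sum_ku_k$.*

*(b) If $S$ is a finite sum of independent random variables with values in $[0,v]$, $v>0$, then $E\log(S+v)\ge\log ES$.*

*Proof.* (a) Discard the terms with $u_k=0$ and put $u=\sum_ku_k$. By concavity, $\log(\sum_kU_k/u)\ge\sum_k(u_k/u)\log(U_k/u_k)$. Take expectations.

(b) Write $S=\sum_lX_l$ and let $X_l'$ be independent copies. With $0/0=0$,
$$ES\cdot E\frac1{S+v}=\sum_lE\frac{X_l'}{S+v}\le\sum_lE\frac{X_l'}{S-X_l+X_l'}=\sum_lE\frac{X_l}S\le1.$$
Now apply Jensen's inequality. ∎

Below, $\tilde E$ denotes expectation over auxiliary randomization with the data held fixed.

**LEMMA 2:** *Let $p\ge2$ and assume (C2). There is a finite nonrandom family $\mathcal H$ of nonnegative functions $h(y|\mathbf x)$, each with mass $\int h=\int h(y|\mathbf x)\,dy$ not depending on $\mathbf x$, such that*
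$$\log|\mathcal H|\le CK_\lambda\lambda^{-2}\log p$$
*and the following holds. Let $a=\sum_ka_k\phi_{\theta_k}$ be a finite sum of at most $K$ terms, with*
$$a_k>0,\qquad\nu=\sum_ka_k\le1,\qquad\rho=\lambda\sum_ka_kb_k\le1.$$
*Then there are a partial sum $a^\circ$ of $a$, of mass $\nu^\circ\le\nu$, and a random $h\in\mathcal H$ such that, for $|\mathbf x|_\infty\le1$,*

*(i) $\tilde E\log h\ge\log a$ whenever $1/B\le|y|\le B$;*

*(ii) $\tilde E\log h\ge\log a^\circ$ for all $y$;*

*(iii) $\tilde E\int h\le\nu^\circ+(\rho+\lambda)/3$.*

*Proof.* Put $\epsilon=\lambda/C_1$, where $C_1\ge1$ is chosen in Step 4. In this proof, constants $C$ do not depend on $C_1$, whereas constants $C'$ may. Let $V=\sum_ka_k(1+b_k)$, so that $\epsilon V\le(\lambda+\rho)/C_1\le2$.

*Step 1: one component.* Given $\theta$, let $s$ be the least number of the form $2^l$, $l\in\mathbb Z$, with $s\ge\sigma+|\boldsymbol\beta|_1$. Then $s\le2\sigma(1+b)$. Define $\tilde\theta=(\tilde{\boldsymbol\beta},\tilde\sigma,\tilde\alpha)$ as follows.

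- $\tilde\sigma$ is the multiple of $\epsilon s$ in $[\sigma+\epsilon s,\sigma+2\epsilon s)$. Thus $\tilde\sigma\le3s$, and $d=(\tilde\sigma-\sigma)/\sigma\le4\epsilon(1+b)$.
- $\tilde\alpha$ is $\alpha$ rounded down to the grid $1+\epsilon\mathbb Z$.
- $\tilde{\boldsymbol\beta}$ is the mean of $m$ independent vectors. Each equals $s\,\mathrm{sign}(\beta_j)\mathbf e_j$ with probability $|\beta_j|/s$, for $1\le j\le p$, and is zero otherwise.

The variable $\xi=\mathbf x^T(\boldsymbol\beta-\tilde{\boldsymbol\beta})$ is centred, and Hoeffding's inequality gives $P(|\xi|>v)\le2e^{-mv^2/(2s^2)}$. Hence a choice $m=\lceil C\epsilon^{-2}\rceil$ ensures $\tilde E|\xi/(\epsilon s)|^{\alpha_u}\le1$, and the same bound then holds with exponent $\tilde\alpha$.

Let $z=(y-\mathbf x^T\boldsymbol\beta)/\sigma$. By convexity,
$$\tilde E\left|\frac{y-\mathbf x^T\tilde{\boldsymbol\beta}}{\tilde\sigma}\right|^{\tilde\alpha}\le\frac{|z|^{\tilde\alpha}}{1+d}+\frac d{1+d}\,\tilde E\left|\frac{\xi}{\tilde\sigma-\sigma}\right|^{\tilde\alpha}\le|z|^\alpha+\epsilon+\frac d{1+d}.$$
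Here we used $|z|^{\tilde\alpha}\le|z|^\alpha+\epsilon$, which follows from Young's inequality. Also $|\log c_{\tilde\alpha}-\log c_\alpha|\le\epsilon$, because $|(\log\Gamma)'|\le1$ on $[1,2]$. Finally, $(1+d)e^{d/(1+d)}\le1+3d$. With $\omega=e^{2\epsilon}(1+3d)$, we obtain
$$\tilde E\log(\omega\phi_{\tilde\theta})\ge\log\phi_\theta,\qquad\omega\le1+C\epsilon(1+b).\tag{A.1}$$

Moreover, $\omega/\tilde\sigma\le3e^2/\sigma\le6e^2(1+b)/s$, while $|\mathbf x^T\tilde{\boldsymbol\beta}|\le s$ and $\tilde\sigma\le3s$. Therefore
$$\omega\phi_{\tilde\theta}(y|\mathbf x)\le(1+b)\,q_s(y),\qquad q_s(y)=Cs^{-1}e^{-|y|/(3s)}.\tag{A.2}$$
The mass of $q_s$ is a constant. By (A.1), $\phi_\theta$ obeys the same upper bound.

*Step 2: extreme scales.* Call a component regular if $\epsilon/B\le s\le B/\epsilon$. By (C2), there are at most $C'\log B$ such values of $s$. Let $a^\circ$ be the sum of the regular terms of $a$.

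We have $q_s(y)\le C\min(1/s,s/y^2)$. Thus, for irregular $s$ and $1/B\le|y|\le B$,
$$q_s(y)\le\epsilon q_0(y),\qquad\text{where }q_0(y)=CB^{-1}(1+y^{-2})\,1\{1/B\le|y|\le B\},$$
and $\int q_0\le C$. Consequently $a\le a^\circ+\epsilon Vq_0$ on this range of $y$.

Apply Step 1 to each regular component and set $h_1=\sum_{k\text{ regular}}a_k\omega_k\phi_{\tilde\theta_k}$. By (A.1) and Lemma 1(a),
$$\tilde E\log h_1\ge\log a^\circ,\qquad\int h_1\le\nu^\circ+C\epsilon V.$$

*Step 3: reducing the number of components.* If $K\le\lambda^{-1}\log B$, put $h_2=h_1$. Otherwise condition on the $\tilde\theta_k$ and let $N=\lceil1/\epsilon\rceil$. For each regular $s$ that occurs, put $V_s=\sum_{k:s_k=s}a_k(1+b_k)$. Draw $N$ indices independently from $\{k:s_k=s\}$ with probabilities $a_k(1+b_k)/V_s$. A draw of $k$ contributes
$$\frac{V_s\,\omega_k\phi_{\tilde\theta_k}}{N(1+b_k)},$$
which is at most $\epsilon V_sq_s$ by (A.2). The sum $S$ of all contributions has conditional mean $h_1$. Set $h_2=S+\epsilon\sum_sV_sq_s$. At each $(y,\mathbf x)$, Lemma 1(b) shows that the conditional mean of $\log h_2$ is at least $\log h_1$.

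In both cases, $h_2$ has at most $C'K_\lambda$ terms, $\tilde E\log h_2\ge\log a^\circ$ and $\tilde E\int h_2\le\nu^\circ+C\epsilon V$.

*Step 4: rounding and counting.* By Lemma 1(a) and Step 2, $h_2+\epsilon Vq_0$ satisfies (i) and (ii). It is a combination of at most $Q=\lceil C'K_\lambda\rceil$ functions of the forms $\phi_{\tilde\theta}$, $q_s$ and $q_0$. Its coefficients lie in $[0,C]$, by (A.1) and $\epsilon V\le2$.

Round each coefficient up to a multiple of $\epsilon/Q$, and call the result $h$. Properties (i) and (ii) persist, and
$$\tilde E\int h\le\nu^\circ+C\epsilon V+\epsilon\le\nu^\circ+(C+1)(\lambda+\rho)/C_1.$$
Taking $C_1=3(C+1)$ gives (iii).

Let $\mathcal H$ contain all such rounded combinations. Each term allows at most $C'\log B$ values of $s$, $C\epsilon^{-2}$ values of $(\tilde\sigma,\tilde\alpha)$, $(2p+1)^m$ values of $\tilde{\boldsymbol\beta}$ and $CQ/\epsilon$ coefficients. Since $\log B\le p$, the logarithm of the number of choices for one term is at most $C'\lambda^{-2}\log p$. Multiplying by $Q$ completes the proof. ∎

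### Appendix B: *Proof of Theorem 1*

For $h\ge0$, write
$$\Delta(h)=\frac1n\sum_i\log\frac{f_0(y_i|\mathbf x_i)}{h(y_i|\mathbf x_i)},\qquad\mathcal A(h)=\iint\sqrt{hf_0}\,dy\,d\mu.$$
Independence and the inequality $v\le e^{v-1}$ give $Ee^{-n\Delta(h)/2}\le e^{n\{\mathcal A(h)-1\}}$ for fixed $h$. Hence
$$Z=\max_{h\in\mathcal H}n\{1-\mathcal A(h)-\Delta(h)/2\}-\log|\mathcal H|$$
satisfies $Ee^Z\le1$, so $P(Z>t)\le e^{-t}$ and $EZ_+\le1$. Put $U=2(\log|\mathcal H|+Z)/n$. Since $H^2(h,f_0)=1+\int h-2\mathcal A(h)$, every $h\in\mathcal H$ satisfies
$$H^2(h,f_0)\le\Delta(h)+\int h-1+U.$$

Work on $\Omega_B$. Take $a$ and $h$ as in Lemma 2, and put $\delta=(\rho+\lambda)/3$. Averaging the last inequality and using (i) and (iii),
$$\tilde EH^2(h,f_0)\le\Delta(a)-(1-\nu^\circ)+\delta+U.$$
Let $f$ be any conditional density with $f\ge a$. By (ii) and Jensen's inequality, $\tilde E\sqrt h\ge\sqrt{a^\circ}$, so $\tilde E\sqrt{hf}\ge a^\circ$. Therefore
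$$\tilde EH^2(h,f)\le1-\nu^\circ+\delta.$$
The triangle inequality implies $H^2(f,f_0)\le2H^2(h,f)+4H^2(h,f_0)$. Combining the two bounds and using $\nu^\circ\le\nu$,
$$H^2(f,f_0)\le4\Delta(a)-2(1-\nu)+2\rho+2\lambda+4U.\tag{B.1}$$
This holds for all admissible $a$ and $f$ simultaneously.

For the component-wise criterion, take $f=f_\Theta$ and $a=g_\Theta$. The inequality $ve^{-v}\le1-e^{-v}$ gives $\rho\le1-\nu$, and $\Delta(a)=\ell_0-\ell_n^{\rm cw}(\Theta)$.

For the composite criterion, take $f=f_\Theta$ and $a=f_\Theta/v$, where $v=\max(1,\lambda\|\Theta\|)$. Then $\rho=\min(1,\lambda\|\Theta\|)$, $\Delta(a)=\Delta(f_\Theta)+\log v$, and $4\log v+2\rho\le4\lambda\|\Theta\|$.

In both cases, (B.1) gives
$$H^2(f_\Theta,f_0)\le4\{\ell_0-\ell_n(\Theta)\}+2\lambda+4U\quad\text{on }\Omega_B,\text{ for all }\Theta\in\Xi_K.\tag{B.2}$$
This proves (a).

For (b), fix $\Theta$ and let $W=\ell_0-\ell_n(\Theta)$, so that $\ell_0-\ell_n(\hat\Theta)\le W+1/n$. Since $Ee^{-nW}\le1$, the negative part of $W$ has mean at most $1/n$. Thus $E(W1_{\Omega_B})\le EW+1/n$. Take expectations in (B.2), use $H^2\le2$ off $\Omega_B$, and absorb the terms of order $1/n$ into $CK_\lambda\log p/(n\lambda^2)$.

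Finally, suppose that $f_0=f_{\Theta_0}$. For the composite criterion, $\ell_0-\ell_n(\Theta_0)=\lambda\|\Theta_0\|$. For the component-wise criterion, let $\tau_k=\pi_k\phi_{\theta_k}/f_0$. Jensen's inequality gives $\log(f_0/g_{\Theta_0})\le\lambda\sum_k\tau_kb_k$, and $E\tau_k=\pi_k$. ∎

### Appendix C: *Proof of Theorem 2*

The assumptions imply $1\le R/r_n\le(nR)^{1/3}\le n^{4/9}$.

*Part (a).* Take $B=n^4$, so that (C2) holds. Every $f_0\in\mathcal F(K,R)$ is bounded by $n$ and has $E|y_i|\le n(R+1)\le2n^2$. Hence $P(\Omega_B^c)\le4/n$. Whichever term defines $r_n$, the choice $\lambda=r_n/R$ gives $K_\lambda\log p/(n\lambda^2)\le4r_n$. Now apply Theorem 1(b).

*Part (b).* Let $D\ge1$ and $C_0\ge2D$ be absolute constants, chosen below in that order. Put
$$L=\left\lceil\frac{C_0R}{r_n}\right\rceil,\qquad w=\frac R{2L},\qquad M=\min\left\{K-1,\left\lfloor\frac{L\log n}{2D}\right\rfloor\right\},\qquad\sigma_k=\frac1n\left(\frac{L+D}{L-D}\right)^k.$$
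Then $r_n/(4C_0)\le w<1$ and $M\ge1$. Since $(L+D)/(L-D)\le e^{4D/L}$, the scales $\sigma_0,\dots,\sigma_M$ lie in $[1/n,n]$.

*The hypotheses.* We use Lemma 4.10 of Massart (2007): if $N\ge4m$, there are at least $(N/m)^{m/5}$ vectors in $\{0,1\}^N$, each with $m$ ones, whose pairwise Hamming distances exceed $m/2$. Apply it with $N=p-1$ and $m=L^2\le4C_0^2p^{8/9}$. For large $n$, we obtain a set $G\subset\{0,1/L\}^p$ of vectors with first coordinate zero, such that
$$|\boldsymbol\gamma|_2=1,\qquad|\boldsymbol\gamma|_1=L,\qquad\tfrac12\le|\boldsymbol\gamma-\boldsymbol\gamma'|_2^2\le2\ \ (\boldsymbol\gamma\ne\boldsymbol\gamma'),\qquad\log|G|\ge\frac{L^2\log p}{50}.$$

Choose a maximal set $\mathcal C\subset G^M$ of words that differ pairwise in at least $M/2$ positions. Each word excludes at most $2^M|G|^{M/2}$ words. Therefore $\log|\mathcal C|\ge ML^2\log p/200$ for large $n$.

To a word $(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_M)\in\mathcal C$, associate
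$$f=(1-w)\phi_0+\frac wM\sum_{k=1}^M\phi_k .$$
Here $\phi_0$ has parameter $(\mathbf 0,\sigma_0,2)$, and $\phi_k$ has parameter $(\sigma_k(L\mathbf e_1+\boldsymbol\gamma_k),\sigma_k,2)$. Then $\|\Theta\|=2Lw=R$, so $f\in\mathcal F(K,R)$.

*Separation.* Let $f$ and $f'$ correspond to distinct words. All integrals below are with respect to $dy\,d\mu$. The sets
$$A_k=\{(y,\mathbf x):|x_1y/\sigma_k-L|<D\},\qquad1\le k\le M,$$
are disjoint, because $\sigma_k(L+D)=\sigma_{k+1}(L-D)$. Write $A_*$ for their union.

Under $\phi_k$ or $\phi_k'$, the variable $x_1y/\sigma_k-L$ has second moment $3/2$. So each of these components puts mass at most $2/D^2$ outside $A_k$. It follows that
$$\int_{A_*}|f-f'|\ge\frac wM\sum_{k=1}^M\left(\int|\phi_k-\phi_k'|-\frac8{D^2}\right).$$
If $\boldsymbol\gamma_k\ne\boldsymbol\gamma_k'$, the Paley–Zygmund inequality gives $|\mathbf x^T(\boldsymbol\gamma_k-\boldsymbol\gamma_k')|\ge1/2$ with probability at least $1/12$. Hence $\int|\phi_k-\phi_k'|\ge c_1$ for an absolute constant $c_1>0$. Choose $D$ with $8/D^2\le c_1/4$. Then $\int_{A_*}|f-f'|\ge c_1w/4$.

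By Chebyshev's inequality, $\phi_0$ gives $A_*$ mass at most $1/(2L^2)\le w$, so $\int_{A_*}(f+f')\le4w$. The Cauchy–Schwarz inequality now yields
$$H^2(f,f')\ge\frac{\left(\int_{A_*}|f-f'|\right)^2}{2\int_{A_*}(f+f')}\ge\frac{c_1^2w}{128}.$$

*Information.* By convexity, the Kullback–Leibler divergence between the two laws of the sample is at most $nw\max_k|\boldsymbol\gamma_k-\boldsymbol\gamma_k'|_2^2\le nR/L$. The definitions of $L$ and $r_n$ give
$$KL^3\log p\ge C_0^3nR,\qquad L^4\log n\,\log p\ge C_0^4nR.$$
Also $M\ge\frac12\min\{K,L\log n/(2D)\}$. Hence $nR/L\le\frac14\log|\mathcal C|$ when $C_0$ is large.

By Fano's inequality, any rule for identifying the word errs with probability at least $1-(nR/L+\log2)/\log|\mathcal C|\ge1/2$ under some hypothesis. Apply this to the rule that chooses the hypothesis nearest to $\hat f$. The maximal risk of $\hat f$ is then at least $c_1^2w/1024\ge cr_n$. ∎

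*The omitted prior factors.* For $K\le n+1$, part (a) also holds for the criterion $\ell_n^*$ that includes $\sigma_k^{-2/n}$ and $\prod_k\pi_k^{1/K}$. On $\Omega_B$, with $z=(y_i-\mathbf x_i^T\boldsymbol\beta)/\sigma$,
$$1/\sigma\le B(|z|+b)\le(B/\lambda)\exp(|z|^\alpha+\lambda b).$$
Hence $\ell_n^*(\Theta)\le\ell_n^{\rm cw}(\Theta')+C\log n/n$, where $\Theta'$ has scales $\sigma_k/(1-2/n)$. Moreover $f_{\Theta'}\ge(1-2/n)f_\Theta$, so $H^2(f_\Theta,f_{\Theta'})\le4/n$.

In the other direction, write $\Theta_0$ with exactly $K$ components and replace $\pi_k$ by $(1-1/n)\pi_k+1/(nK)$. This gives $\sup\ell_n^*\ge\ell_n^{\rm cw}(\Theta_0)-C\log n/n$. Applying (B.2) to $\hat\Theta'$ shows that the risk bound changes only by a constant factor and a term $O(\log n/n)=O(r_n)$.

### Appendix D: *Proof of Theorem 3*

In this proof, constants may depend on $A$, $K$ and $\alpha_u$. Statements about the sample hold with probability tending to one.

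*Step 1: a spurious component improves the criterion.* We use the following result on random sign matrices (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). Let $\mathbf X$ be an $N\times p$ matrix of independent random signs, with $N^2\le p\le2^N$. With probability tending to one as $N\to\infty$, every $\mathbf v\in\mathbb R^N$ equals $\mathbf X\boldsymbol\beta$ for some $\boldsymbol\beta$ with
$$|\boldsymbol\beta|_1\le C_2\left(|\mathbf v|_\infty+|\mathbf v|_2/\sqrt{\log p}\right),$$
where $C_2$ is an absolute constant.

For a fixed $T\ge1$, let $I=\{i:T\le y_i\le2T\}$ and $\eta=P(T\le y_1\le2T)$. Then $ce^{-T^2}/T\le\eta\le1/2$, and $|I|/n\to\eta$ in probability. The responses are independent of the design, so the cited result applies to the rows in $I$. Since $\lambda\to0$, it gives $\boldsymbol\beta$ with
$$\mathbf x_i^T\boldsymbol\beta=y_i\quad(i\in I),\qquad\lambda|\boldsymbol\beta|_1\le\sigma:=4C_2AT\sqrt\eta.$$

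Let $\Theta$ give proportion $1-\eta$ to $(\mathbf 0,1,2)$ and $\eta$ to $(\boldsymbol\beta,\sigma,2)$. At every observation, $g_\Theta/f_0\ge1-\eta$. On $I$,
$$g_\Theta/f_0\ge\eta e^{T^2-1}/\sigma\ge cT^{-3/2}e^{T^2/2}.$$
Fix $T$ so that this exceeds $e^4$. Then
$$\ell_n^{\rm cw}(\hat\Theta)-\ell_0\ge4|I|/n+\log(1-\eta)\ge\eta.\tag{D.1}$$

*Step 2: very large likelihood ratios contribute little.* We claim that, for each fixed $u\in(0,1)$,
$$\sup_{\Theta\in\Xi_K}\frac1n\sum_i\log\left\{1+u^2\frac{g_\Theta(y_i|\mathbf x_i)}{f_0(y_i)}\right\}\le Cu,\tag{D.2}$$
with $C$ not depending on $u$.

Let $a=\sum_k\pi_ke^{-\lambda b_k}\phi_{(\boldsymbol\beta_k,\sigma_k/u,\alpha_k)}$, so that $ug_\Theta\le a$. Lemma 2 applies to $a$ with $\lambda/u$ in place of $\lambda$ and $B=n^2$. Here $P(\Omega_B)\to1$, $\log|\mathcal H|\le Cu^2n$ and $\tilde E\int h\le2$.

For each fixed $h$, we have $E\prod_i(1+uh/f_0)\le\exp(nu\int h)$. By Markov's inequality and a union bound, all $h\in\mathcal H$ satisfy
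$$\sum_i\log(1+uh/f_0)\le nu\int h+\log(n|\mathcal H|).$$
Average over the random $h$. Since $v\mapsto\log(1+e^v)$ is increasing and convex, property (i) gives (D.2).

*Step 3: an accurate fit cannot satisfy (D.1).* Fix $\delta\in(0,1/4)$ and suppose that $H_n(f_{\hat\Theta},f_0)\le\delta^4$. The numbers $d_i=\int|f_{\hat\Theta}(y|\mathbf x_i)-f_0(y)|\,dy$ then have average at most $2\delta^4$.

Call a component narrow if $\hat\sigma_k<\delta$. Such a component puts mass at least $1/e$ on an interval of length $2\delta$, to which $f_0$ gives mass at most $2\delta$. Thus $\hat\pi_k/e\le2\delta+d_i$ for every $i$, and the narrow components have total proportion at most $C\delta$.

Let $\tau_i$ be their share of $g_{\hat\Theta}(y_i|\mathbf x_i)$. At a maximizer, the Lagrange condition for the proportions says that each $\hat\pi_k$ equals the average share of its component. Hence $n^{-1}\sum_i\tau_i\le C\delta$.

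Let $F_i$ be the part of $f_{\hat\Theta}(\cdot|\mathbf x_i)$ due to the other components. The function $F_i-f_0$ is $C\delta^{-2}$-Lipschitz, and its positive part has integral at most $d_i$. Therefore $F_i\le f_0+\zeta_i$ everywhere, with $\zeta_i=C\sqrt{d_i}/\delta$. We obtain
$$(1-\tau_i)\,g_{\hat\Theta}(y_i|\mathbf x_i)\le f_0(y_i)+\zeta_i,\qquad\frac1n\sum_i(\tau_i+\zeta_i)\le C\delta.$$

At most $C\delta^{1/2}n$ indices have $\tau_i+\zeta_i>\delta^{1/2}$. Since $P\{f_0(y_1)<v\}\le\sqrt\pi\,v$, at most $C\delta^{1/4}n$ indices have $f_0(y_i)<\delta^{1/4}$. At all other indices, $\log(g_{\hat\Theta}/f_0)\le C\delta^{1/4}$. At the exceptional indices we use
$$\log(g_{\hat\Theta}/f_0)\le2\log(1/u)+\log(1+u^2g_{\hat\Theta}/f_0).$$
By (D.2),
$$\ell_n^{\rm cw}(\hat\Theta)-\ell_0\le C\delta^{1/4}\{1+\log(1/u)\}+Cu.$$
Choose first $u$ and then $\delta$ so that the right side is less than $\eta$. This contradicts (D.1), and the theorem follows with $c_*=\delta^8$. ∎

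## References

Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift in Honor of Jorma Rissanen*. Tampere International Center for Signal Processing.

Devijver, E. (2015). An $\ell_1$-oracle inequality for the Lasso in multivariate finite mixture of multivariate Gaussian regression models. *ESAIM Probab. Stat.*, **19**, 649–670.

Giannopoulos, A. and Hartzoulaki, M. (2002). Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, **28**, 255–273.

Jiang, H. and Guntuboyina, A. (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. *J. Amer. Statist. Assoc.*, **102**, 1025–1038.

Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

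Li, J. Q. and Barron, A. R. (2000). Mixture density estimation. *Advances in Neural Information Processing Systems*, **12**, 279–285.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, **11**, 86–94.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, **195**, 491–523.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

Meynet, C. (2013). An $\ell_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models. *ESAIM Probab. Stat.*, **17**, 650–671.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, **57**, 6976–6994.

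Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *Test*, **19**, 209–256.

Zhang, J. (2017). Screening and clustering of sparse regressions with finite non-Gaussian mixtures. *Biometrics*, **73**, 540–550.
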